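\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cZ{\mathcal{Z}}
\def\cT{\mathcal{T}}
\def\cG{\mathcal{G}}
\def\wt{\widetilde}
\def\tod{\stackrel{d}{\longrightarrow}}
\def\eqd{\stackrel{d}{=}}

\title[Scaling limits and recurrence rates for a restless queue]{Sharp Scaling Limits and Recurrence Rates for the Restless Time-Fractional Multiclass Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mittag-Leffler queues, multiclass queue, fractional Poisson process, busy periods}
\subjclass[2020]{Primary 60K25, 60F17. Secondary 60K05, 60G52}

\begin{document}

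\begin{abstract}
We consider the restless priority queue of Georgiou, Scalas and Vysotsky, driven by independent fractional Poisson processes with arrival index $\alpha\in(0,1]$ and service index $\beta\in(0,1)$. For $\alpha<\beta$ their scaling limit is zero. We show that the correct normalisation at time $u$ is then $u^\alpha$, and we find the non-degenerate limit process. We also identify the fluctuations around the random fluid queue, at process level for $\alpha\ge\beta$ and in finite-dimensional distributions for $\alpha<\beta$. For $\beta<1$ this answers a question of those authors.

We then prove a law of the iterated logarithm and, for $\alpha\le\beta$, determine how often the queue empties. When $\alpha=\beta$ there is a phase transition in $\rho=(\lambda/\mu)^\alpha$, where $\lambda$ and $\mu$ are the arrival and service scales. The number of emptyings by time $t$ is almost surely asymptotic to an explicit multiple of $\log t$ if $\rho>-2\cos\pi\alpha$. At equality its mean is of order $\log^2t$. Below the threshold it grows as an explicit power of $t$, with an inverse stable limit.
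\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and preliminaries}

The long-run behaviour of a classical single-server queue is decided by the ratio of the mean service time to the mean inter-arrival time. When both means are infinite, this ratio is undefined, and the size of the queue and the frequency with which it empties have to be found by other methods. Queues driven by fractional Poisson processes (FPPs) are a natural family in which to study these questions, since an FPP is both a renewal process and a time-changed Poisson process.

In the \emph{restless} queue, introduced by Butt, Georgiou and Scalas \cite{BGS}, customers arrive according to an FPP of index $\alpha$. An independent FPP of index $\beta$ supplies the \emph{service epochs}. Each epoch removes a customer if there is one, and is \emph{wasted} otherwise. Georgiou, Scalas and Vysotsky \cite{GSV} added priority classes. They proved that the queue lengths, with time sped up by $u$ and space divided by $u^{\max(\alpha,\beta)}$, converge to an inverse stable subordinator if $\alpha>\beta$, to a reflected difference of two such processes if $\alpha=\beta$, and to zero if $\alpha<\beta$ \cite[Theorem 2.9]{GSV}. For $\alpha=\beta<1$ they also showed that the queue is unbounded and empties infinitely often, whatever the scale parameters \cite[Theorem 2.12]{GSV}. Ascione and Caputo \cite{AC} obtained scaling limits for five single-class Mittag-Leffler queues, including the restless one, and used them to classify traffic regimes.

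Three questions remain. A zero limit does not give the size of the queue when $\alpha<\beta$. The fluctuations around the first-order approximation were left open in \cite[Remark 2.11]{GSV}. Finally, recurrence says nothing about how often the queue empties.

\subsection{Contributions and summary of results}
We address these questions under the standing assumption $\beta<1$. (For $\beta=1$ the total queue is an ordinary GI/M/1 queue.)

First, for $\alpha<\beta$ we replace the zero limit by a non-degenerate one, on the smaller scale $u^\alpha$. The queue builds up during the long pauses of the server and is cleared almost instantly when they end. The limit is therefore discontinuous, and the convergence holds in the topology $M_1$ but not in $J_1$.

Second, we find the next term of the approximation, which is of order $u^{\alpha/2}$ in all three regimes. The idea of differentiating the reflection map is due to Mandelbaum and Massey \cite{MM}, who used it for Markovian queues with time-dependent rates. Here the cumulative rates are random and singular, and the main step is to describe how an excursion of the fluid queue ends.

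Third, we make both parts of the recurrence theorem of \cite{GSV} quantitative. Unboundedness becomes a law of the iterated logarithm whose constant does not involve the server. For $\alpha\le\beta$, the number of emptyings grows either logarithmically or polynomially, apart from a boundary case, and we locate the boundary exactly.

The last result rests on a representation of the queue through two interlaced renewal processes. The same structure underlies the oscillating, or switching, random walks of Kemperman \cite{Kem}; see also \cite{Vys}. Our threshold is the counterpart of the recurrence criterion of Rogozin and Foss \cite{RF} for such walks, and sums of cotangents like ours appear in the criterion of Menshikov, Petritis and Wade \cite{MPW}. A logarithmic strong law for the crossings of a stable process is proved in \cite{KV}. We have not found the growth of the number of busy periods of the restless queue in the literature.

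{\bf Structure of the article:} Sections \ref{s:fpp} and \ref{s:model} fix the notation, and Section \ref{s:res} states the results. The scaling limits are proved in Section \ref{s:scal}, and the results on recurrence and transience in Section \ref{s:rec}. Section \ref{s:ex} applies them to a continuum of classes. The classical facts (A1)--(A6) used in the proofs are stated in Appendix \ref{s:app}.

\subsection{Fractional Poisson processes and time change}\label{s:fpp}
For $\eta\in(0,1]$, an FPP$(\eta,\lambda)$ is the renewal counting process whose inter-event times have Laplace transform $(1+(s/\lambda)^\eta)^{-1}$. Its renewal density is $\lambda^\eta x^{\eta-1}/\Gamma(\eta)$. For $\eta<1$, the tail of an inter-event time is completely monotone and asymptotic to $(\lambda x)^{-\eta}/\Gamma(1-\eta)$; see \cite{Pil,GKMR}.

Let $L_\eta$ be the subordinator with $\E e^{-sL_\eta(x)}=e^{-xs^\eta}$, and let $Y_\eta(t)=\inf\{x:L_\eta(x)>t\}$. The process $Y_\eta$ is continuous, positive on $(0,\infty)$, and satisfies $Y_\eta(u\,\cdot)\eqd u^\eta Y_\eta$. An independent unit-rate Poisson process evaluated at $\lambda^\eta Y_\eta$ is an FPP$(\eta,\lambda)$ \cite{MNV}.

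For $\eta<1$ we use the following properties of the closed range of $L_\eta$ \cite[Chapter III]{Ber}. It is the support of $dY_\eta$, it has no isolated points, and it a.s.\ misses any fixed $t>0$. Its last point before $t$ is distributed as $tG_\eta$, where $G_\eta$ has the Beta$(\eta,1-\eta)$ law. The components of its complement in $[0,\infty)$ are called \emph{gaps}.

\subsection{The multiclass queueing model}\label{s:model}
Throughout, $\alpha\in(0,1]$, $\beta\in(0,1)$, $\gamma=\max(\alpha,\beta)$ and $\lambda,\mu>0$. Arrivals form an FPP$(\alpha,\lambda)$, and each one independently joins Class $i\in\{1,\dots,K\}$ with probability $p_i>0$. Service epochs form an independent FPP$(\beta,\mu)$, denoted by $D$. Classes with smaller labels are served first, and the system starts empty.

Let $N^{(i)}$ and $Q_i$ be the arrival process and the queue length of Class $i$. Let $N_{\le i}$, $Q_{\le i}$ and $P_i$ be the sums of $N^{(j)}$, $Q_j$ and $p_j$ over $j\le i$. Then
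\[
Q_{\le i}=\Phi(N_{\le i}-D),\qquad \Phi(f)(t)=f(t)-\inf_{0\le s\le t}f(s).
\]
By \cite[Theorem 2.1 and Corollary 2.4]{GSV}, $N_{\le i}$ is an FPP$(\alpha,\lambda P_i^{1/\alpha})$, and we may take
\begin{equation}\label{e:model}
N^{(i)}(t)=N_i(\lambda^\alpha p_iY(t)),\qquad D(t)=\wt N(\mu^\beta\wt Y(t)).
\end{equation}
Here $N_1,\dots,N_K,\wt N$ are unit-rate Poisson processes, the \emph{clocks} $Y,\wt Y$ are the inverses of $L\eqd L_\alpha$ and $\wt L\eqd L_\beta$, and these $K+3$ processes are independent. Write $\cZ,\wt\cZ$ for the closed ranges of $L,\wt L$. The \emph{fluid queue} of the first $i$ classes is
\[
\overline Q_i=\Phi(X_i),\qquad X_i=\lambda^\alpha P_iY-\mu^\beta\wt Y.
\]
Finally, put
\[
g(t)=\max(\wt\cZ\cap[0,t]),\qquad \sigma_i(t)=\max\{s\le t:\overline Q_i(s)=0\}.
\]
Both functions are non-decreasing and right-continuous. The letter $C$ denotes a finite constant that may change from line to line.

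\section{Results}\label{s:res}

\subsection{Scaling limits}
We begin with the regime in which the limit of \cite{GSV} vanishes.

\begin{theorem}[Subcritical scaling]\label{t:sub}
Let $\alpha<\beta<1$. As $u\to\infty$,
\[
\big\{u^{-\alpha}(Q_1(ut),\dots,Q_K(ut))\big\}_{t\ge0}\tod
\big\{\lambda^\alpha\,[Y(t)-Y(g(t))]\,(p_1,\dots,p_K)\big\}_{t\ge0}
\]
in finite-dimensional distributions and in $D[0,\infty)^K$ with the product of the $M_1$ topologies. No coordinate converges in $J_1$. With $G_\alpha,G_\beta,Y(1)$ independent,
\begin{equation}\label{e:law}
Y(1)-Y(g(1))\eqd(1-G_\beta/G_\alpha)_+^\alpha\,Y(1),
\end{equation}
and $\P\{Q_{\le i}(t)=0\}\to\P\{G_\alpha<G_\beta\}\in(0,1)$ as $t\to\infty$, for every $i$.
\end{theorem}

For the second-order term, let $B_1,\dots,B_K,\wt B$ be standard Brownian motions, independent of each other and of the clocks. Define
\[
W_i=\sum_{j\le i}B_j(\lambda^\alpha p_jY),\qquad \wt W=\wt B(\mu^\beta\wt Y),\qquad V_i=W_i-\wt W,
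\]
and
\[
F_{i,u}(t)=\frac{Q_{\le i}(ut)-\overline Q_i(ut)}{u^{\alpha/2}},\qquad {\bf F}_u=(F_{1,u},\dots,F_{K,u}).
\]

\begin{theorem}[Fluctuations around the fluid queue]\label{t:clt}
Let $\beta<1$ and $u\to\infty$.
\begin{enumerate}
\item If $\alpha>\beta$, then ${\bf F}_u\tod(W_i)_{i\le K}$ in $D([0,\infty),\R^K)$ with the topology $J_1$.
\item If $\alpha=\beta$, then ${\bf F}_u\tod(V_i-V_i\circ\sigma_i)_{i\le K}$ in $D([0,\infty),\R^K)$ with the strong topology $M_1$.
\item If $\alpha<\beta$, then ${\bf F}_u\tod(W_i-W_i\circ g)_{i\le K}$ in finite-dimensional distributions.
\end{enumerate}
\end{theorem}

Each of these modes of convergence is preserved by linear maps of $\R^K$. Taking differences therefore gives the fluctuations of the individual classes.

In \cite[Remark 2.11]{GSV} it is conjectured that
\[
H_{\alpha,\beta}=\Phi(N_{\le i}-D-X_i)-(Q_{\le i}-\overline Q_i)
\]
has a non-trivial limit on the scale $u^{\gamma/2}$. We confirm this for $\beta<1$.

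\begin{corollary}\label{c:H}
Let $\beta<1$. In $D[0,\infty)$ with the topology $M_1$, as $u\to\infty$,
\[
\left\{\frac{H_{\alpha,\beta}(ut)}{u^{\gamma/2}}\right\}_{t\ge0}\tod
\begin{cases}
\{-\inf_{s\le t}W_i(s)\}_{t\ge0},&\alpha>\beta,\\
\{V_i(\sigma_i(t))-\inf_{s\le t}V_i(s)\}_{t\ge0},&\alpha=\beta,\\
\Phi(-\wt W),&\alpha<\beta.
\end{cases}
\]
\end{corollary}

\subsection{Recurrence and transience}
The next theorem shows that every class is unbounded in all three regimes, and that its extreme values do not depend on $\beta$ or $\mu$.

\begin{theorem}[Law of the iterated logarithm]\label{t:lil}
Let $\alpha\in(0,1]$ and $\beta<1$. For each $i$, with the convention $0^0=1$,
\[
\varlimsup_{t\to\infty}\frac{Q_i(t)}{t^\alpha(\log\log t)^{1-\alpha}}=\frac{\lambda^\alpha p_i}{\alpha^\alpha(1-\alpha)^{1-\alpha}}\quad\text{a.s.}
\]
The same holds for $Q_{\le i}$ with $P_i$ in place of $p_i$.
\end{theorem}

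Now let $\alpha\le\beta$, fix $i$, and let $R_i(t)$ be the number of jumps of $Q_{\le i}$ from $1$ to $0$ during $[0,t]$. If $\alpha<\beta$, put $\kappa=\alpha$. If $\alpha=\beta$, define $\kappa\in(0,\alpha)$ by
\begin{equation}\label{e:kappa}
\cot\pi\kappa=\frac{\rho_i+\cos\pi\alpha}{\sin\pi\alpha},\qquad\rho_i=P_i(\lambda/\mu)^\alpha.
\end{equation}

\begin{theorem}[Rate of recurrence]\label{t:rec}
Let $\alpha\le\beta<1$ and $\theta=\beta+\kappa-1$.
\begin{enumerate}
\item If $\theta<0$, then
\[
\lim_{t\to\infty}\frac{R_i(t)}{\log t}=\frac1{\pi(\cot\pi\beta+\cot\pi\kappa)}\quad\text{a.s.}
\]
\item If $\theta=0$, then $\displaystyle\E R_i(t)\sim\frac{\sin^2\pi\beta}{2\pi^2}\log^2t$ as $t\to\infty$.
\item If $\theta>0$, then there is a constant $c_i\in(0,\infty)$ such that
\[
\{u^{-\theta}R_i(ut)\}_{t\ge0}\tod c_iY_\theta,\qquad u\to\infty,
\]
in $D[0,\infty)$ with the topology $J_1$.
\end{enumerate}
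\end{theorem}

\begin{remark}
For $\alpha=\beta$, the three cases correspond to $\rho_i+2\cos\pi\alpha$ being positive, zero and negative. The limit in (1) is then
\[
\frac{\sin\pi\alpha}{\pi(\rho_i+2\cos\pi\alpha)}.
\]
Thus $\rho_i$ has no effect on whether the queue is recurrent, but for $\alpha>1/2$ it decides the order of growth of $R_i$. For $\rho_i=1$ we have $\theta=3\alpha/2-1$, so the transition is at $\alpha=2/3$. We do not find a limit law in case (2), and the constant in case (3) is not explicit.
\end{remark}

\section{Proofs for the scaling limits}\label{s:scal}

\subsection{A coupling}
It is enough to let $u\to\infty$ along an arbitrary sequence. By self-similarity, we may replace $Y(u\,\cdot)$ and $\wt Y(u\,\cdot)$ by $u^\alpha Y$ and $u^\beta\wt Y$ in \eqref{e:model} and in $X_i$. By Donsker's theorem and the Skorokhod representation, the Poisson processes can be chosen for each $u$, independently of the clocks, so that a.s.
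\begin{equation}\label{e:donsker}
\frac{N_j(u^\alpha x)-u^\alpha x}{u^{\alpha/2}}\to B_j(x),\qquad
\frac{\wt N(u^\beta x)-u^\beta x}{u^{\beta/2}}\to\wt B(x)
\end{equation}
locally uniformly in $x$. We keep the same notation for these versions and prove almost sure convergence. In rescaled time, there are no arrivals on an interval where $Y$ is constant, and no service epochs on an interval where $\wt Y$ is constant.

For fixed $i$, put
\[
f_u(t)=N_{\le i}(ut)-D(ut),\quad x_u=u^\alpha\lambda^\alpha P_iY-u^\beta\mu^\beta\wt Y,\quad e_u=u^{-\gamma/2}(f_u-x_u).
\]
By \eqref{e:donsker}, $e_u$ converges locally uniformly to $W_i$, $V_i$ or $-\wt W$, according as $\alpha>\beta$, $\alpha=\beta$ or $\alpha<\beta$. In particular, $u^{-\gamma}f_u$ and $u^{-\gamma}x_u$ have the same locally uniform limit.

Let $\widehat F_u=u^{-\gamma/2}(\Phi(f_u)-\Phi(x_u))$, which equals $F_{i,u}$ when $\alpha\ge\beta$. Suppose that $s$ minimises $x_u$ and $s'$ minimises $f_u$ on $[0,t]$. Since $\Phi(f)(t)=\sup_{r\le t}(f(t)-f(r))$,
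\begin{equation}\label{e:sand}
e_u(t)-e_u(s)\le\widehat F_u(t)\le e_u(t)-e_u(s').
\end{equation}

\subsection{Unequal indices}

\begin{proof}[Proof of Theorem \ref{t:sub} and Theorem \ref{t:clt}(3)]
Let $t_u$ be bounded, and let $s_u$ minimise $f_u$ or $x_u$ on $[0,t_u]$. Both $u^{-\beta}f_u$ and $u^{-\beta}x_u$ tend to the non-increasing function $-\mu^\beta\wt Y$, so
\begin{equation}\label{e:min}
\wt Y(t_u)-\wt Y(s_u)\to0.
\end{equation}
Let $E$ be the set of right ends of the gaps of $\wt\cZ$, and suppose that $t_u\to t\in\wt\cZ\setminus E$. Then $\wt Y(s)<\wt Y(t)$ for all $s<t$, and \eqref{e:min} forces $s_u\to t$. Taking minimisers of $f_u$, we get
\begin{equation}\label{e:zero}
u^{-\alpha}Q_{\le i}(ut_u)\le u^{-\alpha}\big(N_{\le i}(ut_u)-N_{\le i}(us_u)\big)\to0.
\end{equation}

Next let $(\ell,r)$ be a gap of $\wt\cZ$. The ends of the gaps form a countable subset of $(0,\infty)$ that is independent of $\cZ$, so a.s.\ none of them belongs to $\cZ$. Hence $Y$ is constant near $\ell$ and near $r$. We have $\ell\in\wt\cZ\setminus E$, so the minimisers of $f_u$ and $x_u$ on $[0,\ell]$ tend to $\ell$. Both functions are non-increasing on a fixed neighbourhood of $\ell$. It follows that $\Phi(f_u)(\ell)=\Phi(x_u)(\ell)=0$ for large $u$. As $\wt Y$ is constant on $[\ell,r]$, for such $u$ and all $t\in[\ell,r]$,
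\begin{equation}\label{e:exact}
\begin{split}
Q_{\le i}(ut)&=N_{\le i}(ut)-N_{\le i}(u\ell),\\
\overline Q_i(ut)&=u^\alpha\lambda^\alpha P_i(Y(t)-Y(\ell)).
\end{split}
\end{equation}

A fixed $t>0$ lies a.s.\ in a gap, whose left end is $g(t)$. So \eqref{e:donsker} and \eqref{e:exact} prove both claims about finite-dimensional distributions. They also show that $Q_{\le i}(u)$ is eventually zero if $Y(1)=Y(g(1))$, and tends to infinity otherwise.

By \eqref{e:zero} and \eqref{e:exact}, each $u^{-\alpha}Q_i(u\,\cdot)$ satisfies condition (a) of (A1). On a fixed neighbourhood of a point of $E$ there are no arrivals, so this process is non-increasing there, which gives condition (b). This proves convergence in $M_1$.

For $0<s<1$, the first point of $\cZ$ after $s$ exceeds $t>s$ with probability $\P\{tG_\alpha<s\}$. It is therefore distributed as $s/G_\alpha$. The strong Markov property of $L$ at $Y(s)$ and self-similarity give
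\[
Y(1)-Y(s)\eqd(1-s/G_\alpha)_+^\alpha\,Y(1),
\]
with independent factors. Since $g(1)\eqd G_\beta$ is independent of $Y$, we obtain \eqref{e:law} and the limit of $\P\{Q_{\le i}(t)=0\}$.

Finally, with positive probability the limit process is positive at time $1$, and it then jumps to zero at the end of the current gap. The rescaled queues have jumps of size $u^{-\alpha}$, so a $J_1$ limit would be continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clt}(1)]
The functions $u^{-\alpha}f_u$ and $u^{-\alpha}x_u$ vanish at zero and converge locally uniformly to $\lambda^\alpha P_iY$, which is non-decreasing and positive on $(0,\infty)$. Their minimisers on $[0,t]$ therefore tend to zero, uniformly for bounded $t$. By \eqref{e:sand}, $F_{i,u}\to W_i$ locally uniformly.
\end{proof}

\subsection{Equal indices}
An \emph{excursion} of $\overline Q_i$ is a component of $\{t:\overline Q_i(t)>0\}$. Let $E_i$ be the set of finite right ends of excursions.

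\begin{lemma}\label{l:exc}
Let $\alpha=\beta<1$. The following hold a.s.
\begin{enumerate}
\item For each $r\in E_i$, the clock $Y$ is constant near $r$, and $\wt Y(s)>\wt Y(r)$ for all $s>r$.
\item For each $t\notin E_i$, both clocks are constant on the set of minimisers of $X_i$ on $[0,t]$.
\item The sets $E_1,\dots,E_K$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) It suffices to treat the excursion containing a fixed rational $t>0$, on the event that $m=\overline Q_i(t)>0$. Put $a=\lambda^\alpha P_i$, $b=\mu^\alpha$, and for $x\ge0$,
\[
\tau(x)=L\big(Y(t)+x/a\big),\qquad\wt\tau(x)=\wt L\big(\wt Y(t)+(m+x)/b\big).
\]
Set $\tau(0-)=t$ and $\wt\tau(0-)=\wt\tau(0)>t$. Condition on $L$ and $\wt L$ up to their stopping times $Y(t)$ and $\wt Y(t)$. This determines $m$ and $\tau(0)$. By the strong Markov property, $\tau-\tau(0)$ and $\wt\tau-\wt\tau(0)$ are independent stable subordinators, while $\wt\tau(0)$ is independent of them and has a density. In particular, a.s.\ $\tau$ and $\wt\tau$ have no common jumps, and $\wt L$ is continuous at $\wt Y(t)+m/b$.

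The difference of these two subordinators is the sum of its jumps, which are absolutely summable on $[0,n]$. The closure of its range over $[0,n]$ is therefore Lebesgue null: cutting at the $k$ largest jumps covers it by $k+1$ closed intervals, whose total length is at most the sum of the remaining jump sizes. Thus $\wt\tau(0)-\tau(0)$ a.s.\ avoids all these closures, and
\begin{equation}\label{e:ends}
\tau(x)\ne\wt\tau(x),\qquad\tau(x-)\ne\wt\tau(x-)\qquad\text{for all }x\ge0.
\end{equation}

Suppose that the excursion ends at $r<\infty$, and put $x=a(Y(r)-Y(t))$. Then $b(\wt Y(r)-\wt Y(t))=m+x$, so
\[
r\in[\tau(x-),\tau(x)]\cap[\wt\tau(x-),\wt\tau(x)].
\]
One of these intervals is the single point $r$. By \eqref{e:ends}, $r$ is interior to the other. If $r$ were interior to the second interval, then $X_i$ would be non-decreasing near $r$, which is impossible at the end of an excursion. So $r$ is interior to the first interval and the second is $\{r\}$. This is the claim.

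(2) Suppose that the set of minimisers is not an interval. Then it contains both ends of an excursion $(\ell,r)$, and $r<t$ because $t\notin E_i$. By (1), $X_i<X_i(r)$ immediately after $r$, a contradiction. So the set is an interval, and $a\,dY=b\,d\wt Y$ on it. The measure $dY$ is carried by $\cZ$, while $d\wt Y(\cZ)=0$ a.s.\ by independence and Fubini's theorem. Both measures therefore vanish on the interval.

(3) If $(\ell,r)$ is an excursion of $\overline Q_i$, then $X_i(r)=X_i(\ell)$ and $Y(r)>Y(\ell)$. For $j>i$ this gives $\overline Q_j(r)\ge X_j(r)-X_j(\ell)>0$, so $r\notin E_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:clt}(2)]
We check (A1) with $E=\bigcup_iE_i$. Let $t_u\to t\notin E_i$. Since $u^{-\alpha}f_u\to X_i=u^{-\alpha}x_u$, every limit point of minimisers of $f_u$ or $x_u$ on $[0,t_u]$ minimises $X_i$ on $[0,t]$. So does $\sigma_i(t)$. By Lemma \ref{l:exc}(2), $V_i$ takes the same value at all these points. Hence \eqref{e:sand} gives
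\begin{equation}\label{e:cont}
F_{i,u}(t_u)\to V_i(t)-V_i(\sigma_i(t)),
\end{equation}
which is condition (a).

Now let $r\in E_i$ and $\epsilon>0$. Choose a neighbourhood $[r_0,r_1]$ of $r$ on which $Y$ is constant and $V_i$ oscillates by less than $\epsilon$. Both $f=f_u$ and $f=x_u$ are non-increasing there, so they satisfy $\Phi(f)(t)=(\Phi(f)(r_0)+f(t)-f(r_0))_+$. Consequently, for $t\in[r_0,r_1]$,
\[
F_{i,u}(t)=\big(h_u(t)+F_{i,u}(r_0)+e_u(t)-e_u(r_0)\big)_+-\big(h_u(t)\big)_+,
\]
where $h_u(t)=u^{-\alpha/2}(\Phi(x_u)(r_0)+x_u(t)-x_u(r_0))$ is non-increasing. For each real $c$, the function $h\mapsto(h+c)_+-h_+$ is monotone. Thus, for large $u$, $F_{i,u}$ is within $\epsilon$ of a monotone function on $[r_0,r_1]$.

By Lemma \ref{l:exc}(3), the other coordinates satisfy \eqref{e:cont} at $r$. On a smaller neighbourhood they are therefore within $\epsilon$ of constants for large $u$. This is condition (b).
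\end{proof}

\begin{proof}[Proof of Corollary \ref{c:H}]
The rescaled process equals $\Phi(e_u)-\widehat F_u$. The map $\Phi$ is Lipschitz for the uniform norm, so $\Phi(e_u)$ converges locally uniformly to $\Phi(W_i)$, $\Phi(V_i)$ or $\Phi(-\wt W)$. Adding a sequence with a continuous locally uniform limit preserves the conditions of (A1). The cases $\alpha\ge\beta$ thus follow from the preceding proofs.

If $\alpha<\beta$, then \eqref{e:min} and the continuity of $\wt B$ give $e_u(t_u)-e_u(s_u)\to0$. By \eqref{e:sand}, $\widehat F_u\to0$ locally uniformly.
\end{proof}

\section{Proofs for recurrence and transience}\label{s:rec}

\subsection{Large values of the queue}

\begin{proof}[Proof of Theorem \ref{t:lil}]
Let $\phi(t)=t^\alpha(\log\log t)^{1-\alpha}$, and let $c$ be the claimed constant. By \eqref{e:model}, (A2) and the strong law for $N_i$, we have $\varlimsup N^{(i)}(t)/\phi(t)=c$ a.s. The upper bound follows because $Q_i\le N^{(i)}$.

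Condition on the arrivals, and choose $t_n\to\infty$ with $N^{(i)}(t_n)/\phi(t_n)\to c$. For $\epsilon\in(0,1)$ we have $\P\{D(t_n)=D(\epsilon t_n)\}\ge\P\{G_\beta<\epsilon\}>0$. So with positive probability these events occur infinitely often. A finite permutation of the inter-event times of $D$ moves only finitely many epochs, so this probability is $1$ by the Hewitt--Savage law. Along the corresponding subsequence,
\[
Q_i(t_n)\ge N^{(i)}(t_n)-N^{(i)}(\epsilon t_n)\ge c(1-\epsilon^\alpha-o(1))\phi(t_n).
\]
Let $\epsilon\downarrow0$. The proof for $Q_{\le i}$ is the same.
\end{proof}

\subsection{Two interlaced renewal processes}
For the rest of this section, $\alpha\le\beta<1$. Replacing $\lambda$ by $\lambda P_i^{1/\alpha}$, we may assume that there is a single class, served in order of arrival. We drop the index $i$.

Take three independent i.i.d.\ sequences: the inter-arrival times $(a_k)$, and two sequences $(d_k)$, $(d_k')$ with the inter-event law of $D$. We write $a,d,d'$ for generic terms. Construct the service epochs successively. After time zero or an epoch that removes a customer, wait for the next unused $d_k$. After a wasted epoch, wait for the next unused $d_k'$. Given the arrivals, each choice depends only on the intervals already used. The resulting process is therefore an FPP$(\beta,\mu)$ independent of the arrivals.

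Put
\[
A_k=\sum_{j\le k}a_j,\quad S_k=\sum_{j\le k}(a_j-d_j),\quad M_k=\max_{0\le j\le k}S_j,\quad T_k=\sum_{j\le k}d_j'.
\]
Let $\cT=\{T_0=0,T_1,\dots\}$ and $T(x)=\min(\cT\cap[x,\infty))$. The renewal density of $\cT$ is the decreasing function $v(x)=\mu^\beta x^{\beta-1}/\Gamma(\beta)$, so
\begin{equation}\label{e:near}
\P\{T(x)-x\le z\}\le\min(1,zv(x)).
\end{equation}

We claim that customer $k$ leaves at time $d_1+\dots+d_k+T(M_k)$, with time zero playing the role of departure $0$. Indeed, if this holds for $k-1$, the subsequent epochs, until one is used, are $d_1+\dots+d_k+T_n$ with $T_n\ge T(M_{k-1})$. The one used is the first with $T_n\ge S_k$, which proves the claim. The sojourn time of customer $k$ is thus
\[
Z_k=T(M_k)-S_k.
\]
Customer $k+1$ finds the system empty exactly when $a_{k+1}>Z_k$. We call $k+1$ a \emph{crossing} if $a_{k+1}-d_{k+1}>Z_k$, or equivalently $S_{k+1}>T(M_k)$. Define
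\begin{align*}
J(t)&=\#\{k\ge0:A_k\le t,\ a_{k+1}>Z_k\},\\
J'(t)&=\#\{k\ge0:A_k\le t,\ a_{k+1}-d_{k+1}>Z_k\}.
\end{align*}
Given $\cT$ and $(a_j,d_j)_{j\le k}$, the two inequalities involving $Z_k$ have probabilities $w(Z_k)$ and $\wt w(Z_k)$, where $w(z)=\P\{a>z\}$ and $\wt w(z)=\P\{a-d>z\}$. These functions are positive and monotone, and $w$ is regularly varying. Hence
\begin{equation}\label{e:w}
\wt w\le w\le C\wt w\ \text{ on }[0,\infty),\qquad \lim_{z\to\infty}\wt w(z)/w(z)=1.
\end{equation}

Let $0=n_0<n_1<\cdots$ be the strict ascending ladder epochs of $S$, and put $H_m=S_{n_m}$ and $\Lambda_m=A_{n_m}$. The pairs $(\Lambda_m,H_m)$ form a random walk independent of $\cT$; write $(\Lambda,H)$ for its first step. The crossings are the ladder epochs $n_{m+1}$ for which $[H_m,H_{m+1})$ meets $\cT$. Therefore, with
\[
I(t)=\#\{m\ge0:\Lambda_m\le t,\ [H_m,H_{m+1})\cap\cT\ne\emptyset\},
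\]
we have
\begin{equation}\label{e:counts}
|R(t)-J(t)|\le2,\qquad|J'(t)-I(t)|\le1.
\end{equation}

\begin{lemma}\label{l:ladder}
Let $\Psi(q,s)=1-\E[e^{-q\Lambda-sH};n_1<\infty]$. For all $q,s\ge0$ with $q+s>0$, the limit
\[
\omega(q,s)=\lim_{\epsilon\downarrow0}\epsilon^{-\kappa}\Psi(\epsilon q,\epsilon s)
\]
exists in $(0,\infty)$.
\end{lemma}

\begin{proof}
Comparing Laplace transforms gives
\begin{equation}\label{e:gamma}
(A_n,A_n-S_n)\eqd\big(\lambda^{-1}\Gamma_n^{1/\alpha}L(1),\ \mu^{-1}\wt\Gamma_n^{1/\beta}\wt L(1)\big),
\end{equation}
where $\Gamma_n,\wt\Gamma_n$ are Gamma$(n,1)$ and the four variables are independent. So $n^{-1/\alpha}(A_n,S_n)$ has a weak limit whose second coordinate has no atom at zero. The density of $L(1)$ is bounded, and $\E\Gamma_n^{-1/\alpha}\le Cn^{-1/\alpha}$ for $n\ge2/\alpha$. For such $n$, the densities of $n^{-1/\alpha}A_n$ and $n^{-1/\alpha}S_n$ are therefore uniformly bounded.

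We first show that $r_n=\P\{S_n>0\}$ satisfies
\begin{equation}\label{e:rn}
r_n=\kappa/\alpha+O(n^{-\delta})\quad\text{for some }\delta>0.
\end{equation}
If $\alpha=\beta$, then $r_n=\P\{(L(1)/\wt L(1))^\alpha>\rho\,\wt\Gamma_n/\Gamma_n\}$. By (A4) and \eqref{e:kappa}, the variable $(L(1)/\wt L(1))^\alpha$ exceeds $\rho$ with probability $\kappa/\alpha$, and its logarithm has a bounded density. Thus
\[
|r_n-\kappa/\alpha|\le C\,\E|\log(\wt\Gamma_n/\Gamma_n)|=O(n^{-1/2}).
\]
If $\alpha<\beta$, choose $1/\beta<c<1/\alpha$. Using \eqref{e:gamma} and $\P\{\wt L(1)>x\}\le Cx^{-\beta}$, we get for large $n$
\[
1-r_n\le\P\{A_n\le n^c\}+\P\{A_n-S_n>n^c\}\le C(n^{c-1/\alpha}+n^{1-c\beta}).
\]
This proves \eqref{e:rn}.

By (A3),
\begin{equation}\label{e:spitzer}
-\log\Psi(\epsilon q,\epsilon s)=\sum_{n\ge1}\frac{r_n}ne^{-n\epsilon^\alpha}+\sum_{n\ge1}\frac{b_n(n\epsilon^\alpha)}n,
\end{equation}
where
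\[
b_n(x)=\E\big[\exp\{-(x/n)^{1/\alpha}(qA_n+sS_n)\}-e^{-x};\,S_n>0\big].
\]
By \eqref{e:rn}, the first sum is $\kappa\log(1/\epsilon)+\text{const}+o(1)$.

It remains to show that the second sum has a finite limit. By weak convergence, there is a function $b$ such that $b_n(x_n)\to b(x)$ whenever $x_n\to x>0$. On $\{S_n>0\}$ we have
\[
(q+s)S_n\le qA_n+sS_n\le(q+s)A_n.
\]
The upper bound and $1-\E e^{-yA_n}\le n(y/\lambda)^\alpha$ give $|b_n(x)|\le Cx$. The lower bound and the density estimate give $|b_n(x)|\le Cx^{-1/\alpha}$ for $n\ge2/\alpha$. The second sum in \eqref{e:spitzer} is the integral over $x>0$ of $b_n(n\epsilon^\alpha)/(n\epsilon^\alpha)$, with $n=\lceil x\epsilon^{-\alpha}\rceil$. For small $\epsilon$ this integrand is dominated by $C\min(1,x^{-1-1/\alpha})$, so the sum converges to $\int_0^\infty b(x)\,dx/x$.
\end{proof}

In particular, all ladder epochs are finite a.s., and there are infinitely many crossings. By (A5),
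\begin{equation}\label{e:tails}
\P\{H>x\}\sim\frac{\omega(0,1)}{\Gamma(1-\kappa)}x^{-\kappa},\qquad
\P\{\Lambda>x\}\sim\frac{\omega(1,0)}{\Gamma(1-\kappa)}x^{-\kappa}.
\end{equation}

\begin{lemma}\label{l:sum}
For a bounded measurable $f\ge0$, put $\Sigma_f(q)=\sum_{m\ge0}\E[e^{-q\Lambda_m}f(H_m)]$. Let $c>0$ and $q\downarrow0$.
\begin{enumerate}
\item Suppose that $f(x)\sim cx^{\beta-1}$ as $x\to\infty$. If $\theta<0$, then $\Sigma_f(0)<\infty$. If $\theta=0$, then $\Sigma_f(q)=O(\log(1/q))$. If $\theta>0$, then $q^\theta\Sigma_f(q)$ has a limit in $(0,\infty)$.
\item If $\theta=0$ and $f(x)\sim cx^{\beta-1}\log x$, then
\[
\Sigma_f(q)\sim\frac{c\log^2(1/q)}{2\,\Gamma(1-\beta)\,\omega(0,1)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The values of $f$ on a bounded interval contribute $O(1)$ to $\Sigma_f$. It therefore suffices to consider, for $j=0,1$,
\[
f_j(x)=\frac1{\Gamma(1-\beta)}\int_0^1e^{-sx}s^{-\beta}\log^j(1/s)\,ds\sim x^{\beta-1}\log^jx.
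\]
Summing a geometric series gives
\[
\Sigma_{f_j}(q)=\frac1{\Gamma(1-\beta)}\int_0^1\frac{s^{-\beta}\log^j(1/s)}{\Psi(q,s)}\,ds.
\]
We have
\begin{equation}\label{e:psi}
\max\{\Psi(q,0),\Psi(0,s)\}\le\Psi(q,s)\le\Psi(q,0)+\Psi(0,s).
\end{equation}
By Lemma \ref{l:ladder}, it follows that $\Psi(q,s)\ge C^{-1}\max(q,s)^\kappa$ for $q,s\le1$. This proves (1) for $\theta\le0$. For $\theta>0$, substitute $s=qy$. Dominated convergence, with the bound $Cy^{-\beta}\max(1,y)^{-\kappa}$, gives
\[
q^\theta\Sigma_{f_0}(q)\to\frac1{\Gamma(1-\beta)}\int_0^\infty\frac{y^{-\beta}}{\omega(1,y)}\,dy\in(0,\infty).
\]

For (2), fix $b>1$. The ranges $s\le bq$ and $s\ge1/b$ contribute $O(\log(1/q))$. On the remaining range, \eqref{e:psi} shows that $\Psi(q,s)/(\omega(0,1)s^\kappa)$ is uniformly close to $1$ when $b$ is large. Finally, $\int_{bq}^{1/b}s^{-1}\log(1/s)\,ds\sim\frac12\log^2(1/q)$.
\end{proof}

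\subsection{The logarithmic phase}

\begin{proof}[Proof of Theorem \ref{t:rec}(1)]
Put $\Delta=\pi(\cot\pi\beta+\cot\pi\kappa)$, which is positive because $\beta+\kappa<1$. By \eqref{e:near} and Lemma \ref{l:sum}(1), $\sum_m\P\{T(H_m)-H_m\le z\}<\infty$ for every $z$. Hence
\begin{equation}\label{e:escape}
T(H_m)-H_m\to\infty\quad\text{a.s.}
\end{equation}

Let $m_0=0$, and let $m_{j+1}$ be the first $m$ with $H_m>T(H_{m_j})$. Then $n_{m_1},n_{m_2},\dots$ are the successive crossings. Put
\[
\zeta_j=T(H_{m_j})-H_{m_j},\qquad\xi_j=H_{m_{j+1}}-T(H_{m_j}).
\]
By the strong Markov property of the two independent renewal sequences, $\zeta_0,\xi_0,\zeta_1,\xi_1,\dots$ is a Markov chain with two alternating kernels. From a state $z$ it moves to the overshoot over $z$ of a fresh copy of $(H_m)$ or of $(T_n)$, in turn.

Both step distributions have completely monotone tails. For $H$ this follows from
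\[
\P\{H>x\}=\sum_{n\ge1}\E\big[w(x+d_n-S_{n-1});\,n_1\ge n\big],
\]
because $w$ is completely monotone and $d_n-S_{n-1}>0$ on $\{n_1\ge n\}$.

Consider either renewal sequence. Let $\eta\in\{\kappa,\beta\}$ be its index, $\overline F$ its step tail, $U$ its renewal function and $\mathcal O(z)$ its overshoot over $z$. By (A5), $U$ is concave and $U(z)\le C(1+z)^\eta$. Decomposing at the last renewal before $z$, respectively $z+y$, gives
\begin{align*}
\P\{\mathcal O(z)>y\}&\le U(z)\overline F(y)\le C\big((1+z)/y\big)^\eta,&&z\ge0,\\
\P\{\mathcal O(z)\le y\}&\le\frac{U(z)}z\int_0^y\overline F(x)\,dx\le C(y/z)^{1-\eta},&&z\ge1.
\end{align*}
So $\log^+\mathcal O(z)-\log^+z$ has exponential tails, uniformly in $z\ge0$. By the Dynkin--Lamperti theorem in (A5), as $z\to\infty$ its mean tends to
\[
\frac{\sin\pi\eta}\pi\int_0^\infty\frac{x^{-\eta}\log x}{1+x}\,dx=\frac{d}{ds}\,\frac{\sin\pi\eta}{\sin\pi(\eta-s)}\bigg|_{s=0}=\pi\cot\pi\eta,
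\]
and $\mathcal O(z)\to\infty$ in probability.

Composing the two kernels, we see that $\log^+\zeta_{j+1}-\log^+\zeta_j$ has uniformly bounded conditional variance, and that its mean given $\zeta_j=z$ tends to $\Delta$ as $z\to\infty$. By \eqref{e:escape}, $\zeta_j\to\infty$ a.s. The strong law for martingale differences now gives $\log\zeta_j\sim\Delta j$ a.s. The exponential tails and the Borel--Cantelli lemma give $\log\xi_j\sim\Delta j$ as well. Since $H_{m_j}=\sum_{l<j}(\zeta_l+\xi_l)$, we get $\log H_{m_j}\sim\Delta j$.

By \eqref{e:tails}, both $\log H_m$ and $\log\Lambda_m$ are a.s.\ asymptotic to $\kappa^{-1}\log m$. The upper bounds follow from the Marcinkiewicz--Zygmund strong law, and the lower bounds from the Borel--Cantelli lemma applied to the largest of the first $m$ steps. Therefore $\log\Lambda_{m_j}\sim\Delta j$, that is, $I(t)\sim\Delta^{-1}\log t$ a.s.

Finally, $Z_k\ge T(M_k)-M_k\to\infty$ by \eqref{e:escape}. Using (A6) twice and \eqref{e:w},
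\[
J(t)\sim\sum_{k:A_k\le t}w(Z_k)\sim\sum_{k:A_k\le t}\wt w(Z_k)\sim J'(t)\quad\text{a.s.}
\]
The claim follows from \eqref{e:counts}.
\end{proof}

\subsection{The threshold}
Let $\varphi(x)=\P\{[x,x+H)\cap\cT\ne\emptyset\}$. For any value of $\theta$, independence gives
\begin{equation}\label{e:LT}
\int_{[0,\infty)}e^{-qt}\,d\,\E I(t)=\Sigma_\varphi(q).
\end{equation}
Decomposing at the last point of $\cT$ before $x+H$, we have for $x>0$
\begin{equation}\label{e:phi}
\varphi(x)=\E\int_0^Hv(x+H-y)\,\P\{d>y\}\,dy.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:rec}(2)]
Here $\kappa=1-\beta$. Fix $\epsilon>0$. The event $\{H>\epsilon x\}$ contributes at most its probability, which is $O(x^{\beta-1})$, to $\varphi(x)$. On its complement, the factor $v$ in \eqref{e:phi} lies between $(1+\epsilon)^{\beta-1}v(x)$ and $v(x)$. Moreover, by \eqref{e:tails},
\[
\int_0^{\epsilon x}\P\{d>y\}\,\P\{y<H\le\epsilon x\}\,dy\sim\frac{\mu^{-\beta}\,\omega(0,1)}{\Gamma(1-\beta)\Gamma(\beta)}\log x.
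\]
Since $\epsilon$ is arbitrary,
\[
\varphi(x)\sim\frac{\sin\pi\beta}\pi\cdot\frac{\omega(0,1)}{\Gamma(\beta)}\,x^{\beta-1}\log x.
\]
Lemma \ref{l:sum}(2), \eqref{e:LT} and Karamata's Tauberian theorem \cite[Theorem 1.7.1]{BGT} yield
\[
\E I(t)\sim\frac{\sin^2\pi\beta}{2\pi^2}\log^2t.
\]

It remains to compare $J$ with $J'$. By \eqref{e:w}, there is a $z$ such that
\[
\E J'(t)\le\E J(t)\le(1+\epsilon)\E J'(t)+\E\#\{k\ge0:A_k\le t,\ Z_k\le z\}.
\]
Each $k$ counted in the last term is followed by a crossing with conditional probability at least $\wt w(z)$. If that happens, then $k+1=n_{m+1}$ for some $m$ with $\Lambda_m\le t$ and $T(H_m)-H_m\le z$. Each $m$ arises at most once in this way. The last term is therefore at most
\[
\frac1{\wt w(z)}\sum_{m\ge0}\P\{\Lambda_m\le t,\ T(H_m)-H_m\le z\}=O(\log t),
\]
by \eqref{e:near} and Lemma \ref{l:sum}(1) with $q=1/t$. Use \eqref{e:counts} and let $\epsilon\downarrow0$.
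\end{proof}

\subsection{The polynomial phase}
The queue does not regenerate when it empties, since the arrival process retains its age. We create regeneration times by splitting the law of $d'$, in the spirit of \cite{Num}.

\begin{proof}[Proof of Theorem \ref{t:rec}(3)]
\emph{Step 1: an upper bound.} Since $\beta+\kappa>1$, \eqref{e:phi} gives
\[
\varphi(x)\le v(x)\int_0^\infty\P\{d>y\}\P\{H>y\}\,dy\le Cx^{\beta-1}.
\]
By \eqref{e:w} and \eqref{e:counts}, $\E J(t)\le C(1+\E I(t))$. So \eqref{e:LT} and Lemma \ref{l:sum}(1) imply
\begin{equation}\label{e:upper}
\E\int_{[0,\infty)}e^{-qt}\,dJ(t)\le Cq^{-\theta},\qquad0<q\le1.
\end{equation}

\emph{Step 2: splitting.} By complete monotonicity, $d'$ is exponential with a random rate. The law $\nu$ of this rate satisfies $\nu((0,1))>0$, since $d'$ has a heavy tail. An exponential variable of rate $s<1$ is the sum of a standard exponential variable and an independent variable that equals $0$ with probability $s$ and is exponential of rate $s$ otherwise. We can therefore write
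\[
d_n'=d_n''+\chi_n\mathbf e_n,
\]
with i.i.d.\ triples $(d_n'',\chi_n,\mathbf e_n)$. Here $\chi_n$ is the indicator that the rate is less than $1$, and $\mathbf e_n$ is standard exponential and independent of $(d_n'',\chi_n)$. Define the \emph{marked set}
\[
\cG=\bigcup_{n\ge1}[T_{n-1}+d_n'',T_n).
\]
We have $\P\{0\in\cG\}=\int_{(0,1)}s\,\nu(ds)>0$. Put $\P^*=\P(\,\cdot\mid0\in\cG)$.

By the lack of memory of $\mathbf e_n$, on the event $\{x\in\cG\}$ the part of $(\cT,\cG)$ after $x$, shifted by $-x$, is independent of the part up to $x$. Its law is the $\P^*$-law of the part after $0$.

We need the asymptotics of $p(x)=\P^*\{x\in\cG\}$. Let $h(y)=\E[\chi_1e^{-(y-d_1'')};d_1''\le y]$. This is both $\P\{d_1''\le y<d_1'\}$ and the density of $d_1'$ on $\{\chi_1=1\}$, so $h(y)=\int_{(0,1)}se^{-sy}\nu(ds)$. It is bounded and decreasing, whence
\[
h(y)\le\frac2y\,\P\{d'>y/2\}=O(y^{-1-\beta}).
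\]
Let $\psi$ be the convolution of $h$ with the standard exponential density. It is also bounded and $O(y^{-1-\beta})$, and its integral is $\nu((0,1))$. Summing over the marked intervals,
\[
p(x)=e^{-x}+\psi(x)+\int_0^x\psi(y)v(x-y)\,dy.
\]
The integral over $[0,x/2]$ is asymptotic to $\nu((0,1))v(x)$ by dominated convergence, and the integral over $[x/2,x]$ is $O(1/x)$. Hence
\begin{equation}\label{e:p}
p(x)\sim\nu((0,1))\,v(x).
\end{equation}

\emph{Step 3: the cycles.} Call $m\ge1$ a \emph{regeneration index} if $H_m\in\cG$, and let $\Theta_1<\Theta_2<\cdots$ be the corresponding times $\Lambda_m$. The \emph{future} at such an index consists of $(a_k,d_k)_{k>n_m}$ and the shifted part of $(\cT,\cG)$ after $H_m$. By Step 2 and the strong Markov property at $n_m$, the future is independent of the past and always has the same law. Under $\P^*$, the times $\Theta_j$ thus form a possibly terminating renewal sequence started at $0$. By \eqref{e:p} and Lemma \ref{l:sum}(1),
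\begin{equation}\label{e:cycle}
\frac1{1-\E^*[e^{-q\Theta_1};\Theta_1<\infty]}=\Sigma_p(q)\sim c\,q^{-\theta},\qquad q\downarrow0,
\end{equation}
for some $c\in(0,\infty)$. In particular, under $\P^*$ there are a.s.\ infinitely many regenerations.

This event therefore has positive probability under $\P$. It is invariant under finite permutations of the i.i.d.\ vectors $(H_n-H_{n-1},d_n'',\chi_n,\mathbf e_n)$, so its probability is $1$. Under $\P$, the cycles between consecutive regenerations are thus i.i.d., and $(\Theta_j)$ is a delayed renewal sequence. Since $0<\theta<1$, \eqref{e:cycle} and (A5) show that its counting process $\mathcal N$ satisfies
\begin{equation}\label{e:N}
u^{-\theta}\mathcal N(u\,\cdot)\tod cY_\theta\quad\text{in }J_1.
\end{equation}

\emph{Step 4: emptyings per cycle.} The restriction of $dJ$ to $[\Theta_j,\Theta_{j+1})$, shifted by $-\Theta_j$, is a fixed function of the future at the $j$th regeneration. Therefore
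\[
\varrho(q)=\E\int_{[\Theta_j,\Theta_{j+1})}e^{-q(t-\Theta_j)}\,dJ(t)
\]
does not depend on $j\ge1$ and is the same under $\P^*$. By independence of past and future,
\[
(\Sigma_p(q)-1)\,\varrho(q)\le\E^*\int_{[0,\infty)}e^{-qt}\,dJ(t)\le\frac{Cq^{-\theta}}{\P\{0\in\cG\}},
\]
where the last bound is \eqref{e:upper}. By \eqref{e:cycle} and monotone convergence, $\varrho(0)<\infty$. Also $\varrho(0)>0$, because there are infinitely many crossings.

The masses $dJ([\Theta_j,\Theta_{j+1}))$ are obtained by applying one function to the successive shifts of the i.i.d.\ sequence of cycles. They are thus stationary and ergodic, and Birkhoff's theorem gives $J(t)/\mathcal N(t)\to\varrho(0)$ a.s. Together with \eqref{e:counts} and \eqref{e:N}, this proves the claim with the constant $c\varrho(0)$.
\end{proof}

\section{Example: a continuum of classes}\label{s:ex}

In the auction model of \cite[Section 5]{GSV}, customers receive i.i.d.\ prices in $(0,\infty)$ with distribution function $F$, and the lowest price is served first. Let $C_{\min}(t)$ be the lowest price present, with $C_{\min}(t)=\infty$ if the system is empty. Put $x_*=\inf\{x:F(x)>0\}$. It is shown there that $C_{\min}(t)\to x_*$ in probability when $\alpha>\beta$.

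For $x>x_*$, the customers with price at most $x$ form a top-priority class of probability $F(x)$. This class is empty exactly when $C_{\min}(t)>x$. If $\alpha<\beta<1$, the limiting probability of this event does not depend on $x$, by Theorem \ref{t:sub}. So the law of $C_{\min}(t)$ converges weakly on $[0,\infty]$ to
\[
\P\{G_\alpha>G_\beta\}\,\delta_{x_*}+\P\{G_\alpha<G_\beta\}\,\delta_\infty.
\]

If $\alpha=\beta<1$, Theorem \ref{t:rec} singles out the level $F_*=-2(\mu/\lambda)^\alpha\cos\pi\alpha$. The number of times that the range $(0,x]$ is sold out grows polynomially if $0<F(x)<F_*$, and logarithmically if $F(x)>F_*$. Both behaviours occur in the same system when $F$ is continuous and $0<F_*<1$.

\appendix
\section{Auxiliary results}\label{s:app}

\noindent{\bf (A1) Convergence in $M_1$.} Let $f_n,f\in D([0,\infty),\R^k)$, and let $E\subset(0,\infty)$ be countable. Then $f_n\to f$ in the strong topology $M_1$ if the following two conditions hold.
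\begin{itemize}
\item[(a)] $f_n(t_n)\to f(t)$ whenever $t_n\to t\notin E$.
\item[(b)] For each $t\in E$ and $\epsilon>0$, there is a neighbourhood of $t$ on which, for all large $n$, $f_n$ is within $\epsilon$ of some function that moves monotonically along a line.
\end{itemize}
This follows from \cite[Theorem 12.5.1]{Whitt}, which characterises convergence by pointwise convergence on a dense set together with vanishing $M_1$ oscillation. Conditions (a) and (b) make the oscillation small near every point, and hence on compact intervals.

\medskip\noindent{\bf (A2) Fristedt's law of the iterated logarithm} \cite{Fri}. Stated for the inverse process, it says that a.s.
\[
\varlimsup_{t\to\infty}\frac{Y_\alpha(t)}{t^\alpha(\log\log t)^{1-\alpha}}=\frac1{\alpha^\alpha(1-\alpha)^{1-\alpha}}.
\]
The case $\alpha=1$ is trivial.

\medskip\noindent{\bf (A3) Spitzer's identity in two dimensions}; see \cite{Kin}. Let $(A_n,S_n)$ be a random walk started at the origin with $A_n\ge0$, and let $n_1=\min\{n:S_n>0\}$. For $q,s\ge0$,
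\[
1-\E[e^{-qA_{n_1}-sS_{n_1}};n_1<\infty]=\exp\Big(-\sum_{n\ge1}\frac1n\E[e^{-qA_n-sS_n};S_n>0]\Big).
\]

\medskip\noindent{\bf (A4) Lamperti's law} \cite{Lam}. If $L(1)$ and $\wt L(1)$ are independent copies of $L_\alpha(1)$ with $\alpha<1$, then $(L(1)/\wt L(1))^\alpha$ has density
\[
\frac{\sin\pi\alpha}{\pi\alpha}\cdot\frac1{x^2+2x\cos\pi\alpha+1},\qquad x>0.
\]

\medskip\noindent{\bf (A5) Renewal processes with infinite mean.} Consider a renewal process with positive step $X$, and let $\eta\in(0,1)$ and $b>0$. The conditions
\[
1-\E e^{-sX}\sim bs^\eta\quad(s\downarrow0)\qquad\text{and}\qquad\P\{X>x\}\sim\frac{b\,x^{-\eta}}{\Gamma(1-\eta)}\quad(x\to\infty)
\]
are equivalent \cite[Corollary 8.1.7]{BGT}. Under them, the renewal function is $O(z^\eta)$ as $z\to\infty$. The overshoot over $z$, divided by $z$, converges weakly to the law with density $\pi^{-1}\sin(\pi\eta)\,x^{-\eta}(1+x)^{-1}$ on $(0,\infty)$; this is the Dynkin--Lamperti theorem \cite[Section 8.6]{BGT}. The counting process satisfies $u^{-\eta}\mathcal N(u\,\cdot)\tod b^{-1}Y_\eta$ in $J_1$ \cite{MS}, and a finite delay does not affect this limit. If the tail of $X$ is log-convex, in particular if it is completely monotone, then the renewal function is concave \cite{Bro}.

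\medskip\noindent{\bf (A6) L\'evy's extension of the Borel--Cantelli lemma} \cite[Theorem 12.15]{Wil}. Let the events $\mathcal A_k$ be adapted to a filtration $(\mathcal F_k)$. Almost surely, the series $\sum_k\mathbf 1_{\mathcal A_k}$ and $\sum_k\P(\mathcal A_k\mid\mathcal F_{k-1})$ converge or diverge together. When they diverge, the ratio of their partial sums tends to $1$.

\end{document}
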